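\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{User-Level Private SGD in One Pass, without Smoothness or Lipschitzness:\\ A Thermodynamic Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-private SGD reaches the optimal convex risk with one gradient per example. Known private methods that do the same need smooth losses, and none does so in general when privacy must cover all the examples of a user. We give a user-level private algorithm that evaluates one clipped gradient per example and attains the optimal Euclidean risk up to logarithmic factors, in every dimension. The losses may be nonsmooth, the gradients may be heavy-tailed, and $O(\log(1/\delta)/\epsilon)$ users suffice. The algorithm works in every norm with a strongly convex regularizer. It rests on two ideas. The privacy noise is kept in thermal equilibrium with the momentum, so a volume argument bounds its correlation with the gradients. Users are interleaved at random, so the difference between any two users is exactly symmetric, although their gradients are taken at different points. We also obtain one-pass guarantees for symmetric noise with no moments, and for nonsmooth nonconvex losses.
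\end{abstract}

\section{Introduction}

Suppose that $n$ users each hold $m$ independent samples from a common distribution, and let $N=nm$. We want to minimize $F(x)=\E_s f(x,s)$ over a convex set in $\R^d$. An algorithm is \emph{user-level $(\epsilon,\delta)$-differentially private} (DP) if replacing all samples of one user, in any dataset, raises the probability of each output event from $p$ to at most $e^\epsilon p+\delta$. The case $m=1$ is ordinary item-level privacy. Throughout, $\epsilon,\delta\in(0,1]$.

Private SGD limits the influence of a sample by the operation
\[
\clip(v,c)=v\cdot\min\{1,c/\|v\|_*\}
\]
and then adds noise. \citet{CWH} asked when this works without a Lipschitz bound. They showed that symmetric gradient noise keeps clipping from obstructing descent, and proposed looking for ways to create such symmetry. We take up the broader question behind their work:

\begin{center}
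\emph{Can clipped private SGD be optimal under the same assumptions,\\ and with the same single pass, as non-private SGD?}
\end{center}

\noindent Two examples show what stands in the way.

\xhdr{Example 1.} Let $F(x)=\|x\|_2$ on the unit ball, with $m=1$ and $d\ge N$. Tree aggregation perturbs each partial sum of gradients by a vector of norm about $\sqrt d$. The step size suited to linear losses is about $1/\sqrt d$, so each iterate is displaced by a constant. The next gradient then points along the noise, and the usual regret bound pays for this correlation at every step.

\xhdr{Example 2.} For a linear loss, the $m$ gradients of a user can sum to a vector of norm $\Theta(m)$, while the sums of two users differ by only $O(\sqrt m)$. Optimal user-level rates need the smaller scale. Without smoothness, gradients at different points may be unrelated. Existing methods therefore compare users by evaluating many gradients at one point, which leaves too few steps in a pass.

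\subsection{Our results}

\textbf{Near-optimal user-level risk in one pass.}
Assume only that $F$ is convex and $\sup_x\E\|\nabla f(x,s)\|_2^k\le1$ for some $k\in[2,\infty]$. On any convex subset of the unit ball, our algorithm uses each sample once and has excess risk
\begin{equation}\label{eq:rate}
\tilde O\bigg(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\,\epsilon}+\Big(\frac{\sqrt d}{nm\,\epsilon}\Big)^{1-1/k}\bigg)
\end{equation}
once $n\gtrsim\log(2/\delta)/\epsilon$ (Theorem~\ref{thm:user} and Corollary~\ref{cor:heavy}). Here $\tilde O$ hides logarithms. Each term matches a known lower bound for algorithms with unlimited computation.

\textbf{General norms.}
The analysis uses no Euclidean structure. In particular, \eqref{eq:rate} holds on $\ell_p$ and Schatten-$p$ balls for $1\le p\le2$, with gradients measured in the dual norm. All gradient queries lie in the constraint set.

\textbf{Symmetric noise and nonconvex losses.}
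For symmetric gradient noise we obtain \eqref{eq:rate} with $k=\infty$, even if the noise has no mean (Theorem~\ref{thm:sym}). For nonsmooth nonconvex losses we find Goldstein stationary points in one pass under user-level privacy (Theorem~\ref{thm:nc}).

\subsection{Related work}

We quote gradient counts for constant $\epsilon$ and up to logarithms. For $m=1$ and Lipschitz losses, \citet{BFTT} determined the optimal risk, and \citet{FKT} attained it in one pass for smooth losses. For nonsmooth losses, \citet{AFKT} and \citet{KLL} gave subquadratic algorithms. \citet{CJJ} use $N+\min\{(Nd)^{2/3},N^{4/3}\}$ gradients and leave linear complexity open. \citet{MN} prove a superlinear lower bound when each minibatch is seen only through its own private message. Our algorithm lies outside that model because it carries hidden state between steps. Non-Euclidean rates are due to \citet{AFKT}, \citet{BGN} and \citet{GLLST}, whose nonsmooth algorithms are superlinear.

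User-level convex optimization was studied by \citet{Levy}, and \citet{LA} obtained the optimal Lipschitz rate with few users. \citet{LLA} reach that rate with $n^{11/8}m^{5/4}$ gradients for nonsmooth losses and about $(nm)^{9/8}$ for smooth ones. Their linear-time method is suboptimal, and that of \citet{GKLM} needs additional structure in the Hessian. Heavy tails were treated by \citet{LR} and \citet{ALT} at the item level, and by \citet{Lowy} at the user level.

We borrow several tools. The dyadic schedule comes from tree aggregation \citep{DNPR,CSS}, which \citet{Kairouz} used for private training. Querying at the running average is due to \citet{NS} and \citet{Cut}; \citet{ZTC} combined it with trees for smooth losses. Our volume argument adapts the identity of \citet{Jar}. Gibbs distributions give privacy in general norms in \citet{GLLST}, where the energy contains the loss itself. Ours contains only the regularizer. Our filter follows \citet{TCKMS}, \citet{LA} and the propose-test-release method of \citet{DL}.

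\section{Convergence of SGD with thermal noise}\label{sec:sgd}

We first describe the optimizer and analyze it without reference to privacy. Let $\X\subset\R^d$ be compact and convex with nonempty interior. Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Let $\psi:\X\to[0,R^2]$ be continuous and $1$-strongly convex for $\|\cdot\|$, with $\min\psi=0$. Strong convexity at a midpoint shows that $\X$ has diameter at most $3R$.

The objective $F$ is convex, with a subgradient $\nabla F(x)$ of norm $\|\nabla F(x)\|_*\le G$ at each $x\in\X$. It is accessed through a measurable oracle $g$ such that, for all $x$,
\begin{equation}\label{eq:oracle}
\sup_s\|g(x,s)\|_*\le c,\qquad \E_s\|g(x,s)\|_*^2\le G^2,\qquad \|\E_s g(x,s)-\nabla F(x)\|_*\le b.
\end{equation}
The main example is $g=\clip(\nabla f,c)$, where $b$ is the clipping bias. After discarding a constant fraction of the data, we assume that $n$ and $m$ are powers of two. Put $L=1+\log_2N$.

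\subsection{A chain of reservoirs}

Given a step size $\eta>0$ and a temperature $\theta>0$, define
\[
h(v)=\max_{x\in\X}\{\ip vx-\psi(x)/\eta\},\qquad \phi(u)=h(2Lu)/L .
\]
Both functions are convex and vanish at $0$. By the duality between strong convexity and smoothness, $h$ is $\eta$-smooth and $\phi$ is $4L\eta$-smooth for $\|\cdot\|_*$. Also $\nabla h(v)\in\X$. We place the origin at an interior point of $\X$ for which the density proportional to $e^{-\phi/\theta}$ has mean zero. Such a point exists by Lemma~\ref{lem:origin}. If $\X$ and $\psi$ are symmetric, it is the center.

The state consists of a position $y$, a momentum $u_0$ with energy $h_0=h$, and reservoirs $u_1,\dots,u_L$ with energies $h_l=\phi$. Initially $y_0=x_0$ is uniform on $\X$, and $u_0,\dots,u_L$ have density proportional to $e^{-\phi/\theta}$, all independently. Step $t=1,\dots,N$ has three parts.
\begin{enumerate}
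\item \textbf{Move.} Set $z_t=\nabla h(u_0)$, $y_t=y_{t-1}+z_t$ and $x_t=y_t/(t+1)\in\X$.
\item \textbf{Kick.} Obtain a gradient $g_t$ at $x_t$, and set $u_0\leftarrow u_0-g_t$.
\item \textbf{Exchange.} For each $l\in\{1,\dots,L\}$ with $2^{l-1}\mid t$, in increasing order, let $w=u_{l-1}+u_l$. Draw $u$ from the density
\begin{equation}\label{eq:exchange}
p_w(u)\propto\exp\big(-[h_{l-1}(u)+\phi(w-u)]/\theta\big),
\end{equation}
and set $(u_{l-1},u_l)\leftarrow(u,w-u)$.
\end{enumerate}
The output is $x_N$. Exchanges conserve $\sum_lu_l$, so no gradient is lost.

\subsection{Volume-based analysis}

The analysis has two steps.

\noindent\textbf{S1)} Bound the regret of the directions $z_t$.

\noindent\textbf{S2)} Convert regret to risk at $x_N$.

\noindent The difficulty in Example~1 lies in the first step. Here the gradients see the noise only through $y$, and moves and kicks preserve volume. Correlating with the noise must then spread out the distribution of $y$, and there is only a limited volume for it to fill.

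\begin{theorem}\label{thm:regret}
Suppose each $g_t$ is a fixed bounded measurable function of $x_t$. For every $x\in\X$ and $\bar x=(1-1/N)x$,
\[
\E\sum_{t=1}^N\ip{g_t}{z_t-\bar x}\le\frac{3R^2}\eta+3\theta dL+\frac\eta2\sum_{t=1}^N\E\|g_t\|_*^2 .
\]
\end{theorem}

Although noise enters at every step, its total cost is only $3\theta dL$. The gradients need not even be continuous.

\begin{corollary}\label{cor:risk}
Let $g_t=g(x_t,s_t)$ with independent samples $s_t$, and put $Q=3R^2/\eta+3\theta dL+\eta NG^2/2$. Then
\[
\E F(x_N)-\min_\X F\le\frac{Q+6GR}N+3Rb .
\]
\end{corollary}

\section{Private SGD with Gradient Clipping}

Let $v=(v_1,\dots,v_M)$ be a sequence of vectors, where $M\le N$ is a power of two. Define
\[
\|v\|_\T^2=\sum_{I}\Big\|\sum_{t\in I}v_t\Big\|_*^2,\qquad |v|_2^2=\sum_t\|v_t\|_*^2,
\]
where $I$ runs over the dyadic intervals $(a2^j,(a+1)2^j]$ in $(0,M]$. Each index lies in at most $L$ of them. We write $v^{\le q}$ for $v$ with the entries after $q$ set to zero.

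Call two distributions \emph{$\rho$-close} if their R\'enyi divergence of each order $\lambda>1$ is at most $\lambda\rho$ in both directions. An algorithm is $\rho$-zCDP if neighboring datasets give $\rho$-close outputs. Such distributions satisfy the DP inequality with parameters $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$ for every $\delta\in(0,1)$ \citep{BS}.

\begin{theorem}[Privacy]\label{thm:privacy}
Consider two rules that choose $g_t$ and $g_t'$ as functions of $(x_0,\dots,x_t)$. Suppose $\|g-g'\|_\T\le\Gamma$ whenever both are evaluated on the same trajectory. Then the two laws of $(x_0,\dots,x_N)$ are $(4L\eta\Gamma^2/\theta)$-close.
\end{theorem}

Given $\Gamma$ and $\rho$, we always take
\begin{equation}\label{eq:params}
\eta=\frac R{\sqrt{NG^2+dL^2\Gamma^2/\rho}},\quad \theta=\frac{4L\eta\Gamma^2}\rho,\quad\text{so that}\quad Q\le15R\Big(G\sqrt N+L\Gamma\sqrt{d/\rho}\Big).
\end{equation}
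Replacing one sample changes one entry of $g$ by at most $2c$, so $\Gamma=2c\sqrt L$ is valid for $m=1$. Theorem~\ref{thm:privacy} and Corollary~\ref{cor:risk} give the following.

\begin{theorem}[Item-level convergence]\label{thm:item}
For $m=1$, the entire trajectory is $\rho$-zCDP, and
\[
\E F(x_N)-\min_\X F\le\frac{21GR}{\sqrt N}+\frac{30cRL^{3/2}\sqrt d}{N\sqrt\rho}+3Rb .
\]
\end{theorem}

\textbf{Remark on computation.} Our theorems count gradient evaluations and assume exact sampling. There are fewer than $2N$ exchanges. Each draws from an explicit log-concave density and makes no query to the loss. For the Euclidean ball with $\psi=\|x\|_2^2/2$, the density \eqref{eq:exchange} depends only on the component of $u$ along $w$ and the length of the remainder. An exchange then costs one draw from a planar density and $O(d)$ further operations.

\section{User-Level Privacy by Symmetrization}\label{sec:user}

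A user can change $m$ entries of $g$, which gives $\Gamma$ of order $m$. We reduce this to order $\sqrt m$. Let $\kappa\ge1$ be the type-2 constant of $\|\cdot\|_*$, so that $\E\|\sum_r\varepsilon_rv_r\|_*^2\le\kappa^2|v|_2^2$ for independent uniform signs $\varepsilon_r$. It equals $1$ in the Euclidean case. Set
\[
B=2+\Big\lceil\frac{8\ln(2/\delta)}\epsilon\Big\rceil,\quad \bar c=\sqrt{2mG^2+3Lc^2},\quad \tau=2(\kappa+\sqrt{6L})\sqrt L\,\bar c,
\]
and use \eqref{eq:params} with $\Gamma=144\tau$ and $\rho=\epsilon^2/(25\ln(2/\delta))$.

\xhdr{Rounds.} Divide the $N$ steps into $m$ rounds of length $n$. Each round visits the users in a fresh uniformly random order. At its turn in round $r$, user $i$ evaluates $a_{i,r}=g(x_t,s_{i,r})$. Write $a_i=(a_{i,r})_r$.

\xhdr{Conflicts.} Call the first $3B$ users \emph{references}. At the start of round $r$, form a bipartite graph with all users on the left and copies of the references on the right. Join $i$ to $j$ if, for some $q<r$,
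\[
|a_i^{\le q}|_2>\bar c\qquad\text{or}\qquad\|(a_i-a_j)^{\le q}\|_\T>\tau .
\]
Let $\nu_r$ be the size of a maximum matching, and $\deg_r(i)$ the degree of the left vertex $i$.

\xhdr{Weights.} Put
\[
w_{i,r}=\min\{1,(2-\deg_r(i)/B)_+\},\qquad W_r=\sum_iw_{i,r}.
\]
If $\nu_r\le B$, user $i$ supplies the kick $g_t=(n/W_r)w_{i,r}a_{i,r}$. Otherwise all kicks in the round are zero.

\xhdr{Test.} Draw $\zeta\in[0,B-2]$ with density proportional to $\exp(-\frac\epsilon4|\zeta-\frac{B-2}2|)$. Output $\hat x=x_N$ if $\nu_m\le\zeta$, and $\hat x=0$ otherwise.

\begin{theorem}[Main theorem]\label{thm:user}
Assume \eqref{eq:oracle} and $n\ge4B$. The algorithm calls the oracle once per sample and is user-level $(\epsilon,\delta)$-DP. For an absolute constant $C$,
\[
\E F(\hat x)-\min_\X F\le CR\bigg(\frac G{\sqrt{nm}}+\kappa L^{5/2}\,\frac{(G\sqrt m+c)\sqrt{d\ln(2/\delta)}}{nm\,\epsilon}+b\bigg).
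\]
\end{theorem}

\textbf{Remark on symmetry.} Suppose all weights are $1$. Swapping both the turns and the samples of two users in one round leaves the whole trajectory unchanged. The differences $a_{i,r}-a_{j,r}$ therefore carry independent uniform signs, however skewed or discontinuous the gradients are. On random data this makes conflicts unlikely. The weights and the test are needed for privacy on arbitrary datasets. Updating the conflict statistics takes $O(NBL)$ vector operations.

\section{Controlling the Clipping Bias}

It remains to choose $c$. Since $\|\clip(v,c)-v\|_*\le\|v\|_*^k/c^{k-1}$, a $k$-th moment bound $G^k$ gives $b\le G^k/c^{k-1}$. Substituting into Theorem~\ref{thm:user} yields our main rate.

\begin{corollary}\label{cor:heavy}
Suppose $\E\nabla f(x,s)=\nabla F(x)$ and $\E\|\nabla f(x,s)\|_*^k\le G^k$ for each $x$, with $k\ge2$. Put $\chi=\sqrt{d\ln(2/\delta)}/(nm\epsilon)$ and clip at $c=G\chi^{-1/k}$. For $n\ge4B$, the excess risk is
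\[
O\Big(GR\Big[\frac1{\sqrt{nm}}+\kappa L^{5/2}\big(\sqrt m\,\chi+\chi^{1-1/k}\big)\Big]\Big).
\]
For $G$-Lipschitz losses the same holds with $k=\infty$ and $c=G$.
\end{corollary}

\textbf{Remark on optimality.} In the Euclidean case the first term is the non-private minimax rate. The second is necessary even for Lipschitz losses \citep{Levy,LA}. The third is the item-level lower bound for $nm$ samples \citep{LR,ALT}, which applies because user-level privacy implies item-level privacy. These lower bounds concern rates below $1$ and sufficiently small $\delta$.

\textbf{Remark on geometry.} On $\ell_p$ and Schatten-$p$ unit balls with $1\le p\le2$, the standard squared-norm regularizers give $R,\kappa=O(\sqrt{\ln(2d)})$. On the $\ell_p$ ball with $p>2$, use the Euclidean norm with $R\le d^{1/2-1/p}$. For $m=1$ and Lipschitz losses, this recovers in one pass the optimal $\ell_p$ rates of \citet{AFKT} and \citet{BGN}, up to logarithms.

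\vspace{2mm}
Under the symmetry condition of \citet{CWH}, the tails stop mattering. We pass small groups of gradients through a median-like rule before clipping. \citet{PGKG} use medians for the same purpose without privacy.

\begin{theorem}\label{thm:sym}
Suppose a sample returns $\nabla F(x)+\xi$ at $x$. Suppose the law of $\xi$ is within total variation $\gamma$ of a symmetric law, possibly depending on $x$, that gives mass at least $2/3$ to $\{\|\xi\|_*\le G\}$. If $n\ge CBL$ for a large enough constant $C$, there is a one-pass user-level $(\epsilon,\delta)$-DP algorithm with excess risk
\[
\tilde O\Big(GR\Big[\frac1{\sqrt{nm}}+\frac{\kappa\sqrt d}{n\sqrt m\,\epsilon}+\gamma\Big]\Big).
\]
\end{theorem}

\section{Beyond Convex Losses}

Convexity of $F$ entered only in step S2. We can replace that step by the online-to-nonconvex conversion of \citet{CMO}, with the exponential step lengths of \citet{ZC}. Let $\|\nabla F(x)\|_{[\alpha]}$ be the infimum of the Euclidean norms of convex combinations of gradients within distance $\alpha$ of $x$. This measures Goldstein stationarity.

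\begin{theorem}\label{thm:nc}
Let $F:\R^d\to\R$ be differentiable with $F(0)-\inf F\le D_F$. Suppose $\E g(x,s)=\nabla F(x)$ and $\|g\|_2\le G$. For $\alpha>0$ and $0<\beta\le G$, there is a one-pass user-level $(\epsilon,\delta)$-DP algorithm with $\E\|\nabla F(\hat x)\|_{[\alpha]}\le\beta$ that uses
\[
n=\tilde O\bigg(\Big(1+\frac{D_F}{\alpha\beta}\Big)\Big(\frac{G^2}{m\beta^2}+\frac{G\sqrt d}{\sqrt m\,\beta\epsilon}+\frac1\epsilon\Big)\bigg)\quad\text{users}.
\]
\end{theorem}

For $m=1$, both leading terms are smaller by a factor $\sqrt d$ than in the one-pass bound of \citet{KLT}.

\section{Conclusion and Future Work}

One clipped gradient per sample suffices for near-optimal private convex optimization, even with user-level privacy, nonsmooth losses and heavy tails. We have not removed the logarithmic factors, and we give a fast implementation of the exchange only for the Euclidean ball. For nonconvex losses we prove only a one-pass upper bound. We do not determine the optimal rate when data may be reused.

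\appendix

\section{Proof of Theorem~\ref{thm:regret}}

Write $A=R^2/\eta$, $H(u)=\sum_{l=0}^Lh_l(u_l)$ and $Z=\int e^{-\phi/\theta}$. Let $\pi$ be the $\sigma$-finite measure $e^{-H(u)/\theta}\,dy\,du$ on states. Let $\mathcal W$ be the sum of the increments $h(u_0-g_t)-h(u_0)$ over the kicks made so far. We claim that after every operation, for every measurable $\varphi\ge0$,
\begin{equation}\label{eq:jar}
\E\big[e^{-\mathcal W/\theta}\varphi(y,u)\big]\le\frac{e^{A/\theta}}{\mathrm{vol}(\X)Z^{L+1}}\int\varphi\,d\pi .
\end{equation}
Initially this follows from Lemma~\ref{lem:energy}(a). Each operation preserves it:
\begin{itemize}
\item A move translates $y$ by a function of $u$, so it preserves $\pi$.
\item In the coordinates $(u_{l-1},u_{l-1}+u_l)$, an exchange resamples the first coordinate from its conditional law under $\pi$. So it also preserves $\pi$.
\item A kick $K$ translates $u_0$ by a function of $y$, so it preserves Lebesgue measure. It adds $H\circ K-H$ to $\mathcal W$. Apply the claim before the kick to $e^{-(H\circ K-H)/\theta}\varphi\circ K$, whose $\pi$-integral is $\int\varphi\,d\pi$.
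\end{itemize}

At the end $y_N\in(N+1)\X$ and $\sum_lu_l=U-\sum_tg_t$, where $U$ is the initial value of $\sum_lu_l$. Take
\[
\varphi(y,u)=\mathbf 1\{y\in(N+1)\X\}\exp\Big(\sum_l\ip{u_l}{\bar x}/\theta\Big).
\]
By Lemma~\ref{lem:energy}(b,c) and a change of scale in each integral,
\[
\int\varphi\,d\pi\le(N+1)^d\,\mathrm{vol}(\X)\cdot e^{A/\theta}(2N)^dZ\cdot\big(e^{A/(2L\theta)}2^dZ\big)^L .
\]
Since $2^L=2N$, the right side of \eqref{eq:jar} is at most $e^{3A/\theta}2^{3dL}$. Jensen's inequality gives
\[
\E\Big[-\mathcal W+\Big\langle U-\sum_tg_t,\bar x\Big\rangle\Big]\le3A+3\theta dL .
\]
Our choice of origin gives $\E U=0$. Smoothness of $h$ gives $\sum_t\ip{g_t}{z_t}\le-\mathcal W+\frac\eta2\sum_t\|g_t\|_*^2$. The theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

Normalize $\min_\X F=0$ and let $x$ be a minimizer. Then $F\le3GR$ on $\X$, and $F(\bar x)\le F(0)/N\le3GR/N$. Since $z_t-x_t=t(x_t-x_{t-1})$, convexity gives
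\[
\ip{\nabla F(x_t)}{z_t-\bar x}\ge(t+1)F(x_t)-tF(x_{t-1})-F(\bar x).
\]
Summing, $(N+1)F(x_N)\le\sum_t\ip{\nabla F(x_t)}{z_t-\bar x}+6GR$. The sample $s_t$ is independent of $(x_t,z_t)$. Replacing $\nabla F(x_t)$ by $g_t$ therefore changes each expectation by at most $3Rb$. Apply Theorem~\ref{thm:regret} conditionally on the samples, and then average over them. \qed

\subsection{Technical lemmas}

\begin{lemma}\label{lem:origin}
After a translation, $0$ is interior to $\X$ and the density proportional to $e^{-\phi/\theta}$ has mean zero.
\end{lemma}
\begin{proof}
Moving the origin to $a$ replaces $h(v)$ by $h(v)-\ip va$. This function lies within $A$ of the support function of $\X-a$. Let $J(a)=\int\exp((\ip va-h(v))/(L\theta))\,dv$. In the interior of $\X$ the integrand decays exponentially, locally uniformly in $a$. There $J$ is finite and may be differentiated under the integral. At a boundary point the integrand is bounded below on a tube around an outer normal ray, so $J=\infty$. By Fatou's lemma $J$ is lower semicontinuous, so it has an interior minimizer on $\X$. The equation $\nabla J(a)=0$ is the required condition.
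\end{proof}

\begin{lemma}\label{lem:energy}
For all $u\in\R^d$, $x\in\X$ and $\bar x=(1-1/N)x$:
\begin{enumerate}
\item[(a)] $\phi(u)\ge h(u)-A$;
\item[(b)] $\phi(u)-\ip u{x'}\ge\phi(u/2)-A/(2L)$ for every $x'\in\X$;
\item[(c)] $h(u)-\ip u{\bar x}\ge\phi(u/(2N))-A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ip v{x'}\le h(v)+A$ for $x'\in\X$, and in particular $h\ge-A$. Also $h(sv)\le sh(v)$ for $s\in[0,1]$, and likewise for $\phi$. For (a), $\phi(u)\ge2h(u)\ge h(u)-A$. For (b), $\ip u{x'}\le(h(2Lu)+A)/(2L)=\phi(u)/2+A/(2L)$, and $\phi(u)/2\ge\phi(u/2)$. For (c), the left side is at least $h(u)/N-A$. Since $L\le N$, we have $\phi(u/(2N))=h(Lu/N)/L\le h(u)/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:privacy}}

\xhdr{One exchange.} Let $Z(w)$ be the normalizer in \eqref{eq:exchange}. It is a convolution of log-concave functions, hence log-concave by Pr\'ekopa's theorem. Fix $w,w'$ and $\lambda>1$, and put $w''=\lambda w+(1-\lambda)w'$. Then $w=\frac1\lambda w''+\frac{\lambda-1}\lambda w'$. Smoothness of $\phi$ gives
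\[
\phi(w''-u)+(\lambda-1)\phi(w'-u)\le\lambda\phi(w-u)+2L\eta\lambda(\lambda-1)\|w-w'\|_*^2,
\]
and log-concavity gives $Z(w'')Z(w')^{\lambda-1}\le Z(w)^\lambda$. Together,
\begin{equation}\label{eq:renyi}
\int p_w^\lambda\,p_{w'}^{1-\lambda}\le\exp\big(2L\eta\lambda(\lambda-1)\|w-w'\|_*^2/\theta\big).
\end{equation}

\xhdr{All exchanges.} Consider the record consisting of the initial state and the draw $u$ from every exchange. Exchange $1$ resets $u_0$ to a recorded value at every step. So the record determines the trajectory in the same way under both rules, and it suffices to compare the laws of the record.

Fix a record, and let $e_l$ be the difference between the values of $u_l$ under the two rules. A kick adds $g_t'-g_t$ to $e_0$. Exchange $l$ replaces $(e_{l-1},e_l)$ by $(0,e_{l-1}+e_l)$. Consider exchange $l$ at time $t$, and let $t'\ge0$ be the largest multiple of $2^l$ below $t$. After step $t'$ we had $e_0=\dots=e_l=0$, and no exchange of level $l+1$ has occurred since. The lower exchanges at time $t$ have just cleared $e_0,\dots,e_{l-2}$. Hence
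\[
w-w'=\sum_{j\in(t',t]}(g_j'-g_j).
\]
This interval is dyadic, with length $2^{l-1}$ or $2^l$. Each dyadic interval therefore occurs at most twice, and $\sum\|w-w'\|_*^2\le2\Gamma^2$ over all exchanges.

We finish as in \citet{FZ}. Divide each factor $(p_w/p_{w'})^\lambda$ by the right side of \eqref{eq:renyi}, which is determined by the earlier record. The running product is a supermartingale under the second rule. The R\'enyi divergence of order $\lambda$ is thus at most $4L\eta\lambda\Gamma^2/\theta$. The other direction is identical. \qed

\section{Proof of Theorem~\ref{thm:user}}

If $\nu_r\le B$, then at most $B$ users have degree above $B$, since $B+1$ such users could be matched greedily. In particular $W_r\ge3n/4$, and the kicks are well defined.

\subsection{Privacy}

Fix the visiting orders and two datasets that differ in user $i^*$. Evaluate both on the same trajectory, using primes for the second. Then $a_i=a_i'$ for $i\ne i^*$. The two graphs differ only at the two copies of $i^*$, so $|\nu_r-\nu_r'|\le2$.

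Call round $r$ \emph{good} if $\max(\nu_r,\nu_r')\le B$. Edges are never removed, so the good rounds form an initial segment. Modify both rules to give zero kicks in all other rounds. This changes neither output law: if some round is not good, then $\nu_m,\nu_m'\ge B-1$ and both tests fail.

\begin{lemma}\label{lem:sens}
The modified rules satisfy $\|g-g'\|_\T\le144\tau$ on every trajectory.
\end{lemma}

By Theorem~\ref{thm:privacy}, the modified trajectories are $\rho$-close. They therefore satisfy the DP inequality with $(\epsilon/2,\delta/2)$. Given the trajectory, the two tests differ by a shift of $\zeta$ by at most $2$. Such a shift changes the density by a factor at most $e^{\epsilon/2}$, outside a set of probability at most
\[
\mathbb P(\zeta\le2)=\frac{e^{\epsilon/2}-1}{2(e^{\epsilon(B-2)/8}-1)}\le\frac\delta2 .
\]
Privacy parameters add under adaptive composition, so the output is $(\epsilon,\delta)$-DP. Averaging over the visiting orders preserves this.

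\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Set all scalar sequences to zero after the last good round, and define $\|\omega\|_V=\sum_{r\ge1}|\omega_r-\omega_{r+1}|$. The expansion
\begin{equation}\label{eq:abel}
\omega=\sum_q(\omega_q-\omega_{q+1})\mathbf 1_{[1,q]}
\end{equation}
shows that $\sup_r|\omega_r|\le\|\omega\|_V$ and $\|\omega\omega'\|_V\le\|\omega\|_V\|\omega'\|_V$.

\xhdr{Step 1: the weights change little.} Each $w_i$ decreases from $1$, so $\|w_i\|_V=1$. For $i\ne i^*$, write its two degrees as $e_r+\iota_r$ and $e_r+\iota_r'$. Here $\iota_r,\iota_r'\in\{0,1\}$ record a possible edge to reference $i^*$, and all three sequences are nondecreasing. Then
\[
w_{i,r}-w_{i,r}'=\frac{\iota_r'-\iota_r}B\,\mathbf 1\{B\le e_r<2B\}.
\]
This is $\pm1/B$ times the indicator of an interval, so its $V$-norm is at most $2/B$. It vanishes unless $i$ has degree above $B$ in one of the two graphs of the last good round. There are at most $2B$ such users. Thus $\sum_{i\ne i^*}\|w_i-w_i'\|_V\le4$ and $\|W-W'\|_V\le6$.

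The sequence $\mu=n/W$ increases from $1$ to at most $4/3$, so $\|\mu\|_V\le2$, and likewise for $\mu'$. From $\mu-\mu'=\mu\mu'(W'-W)/n$ we get $\|\mu-\mu'\|_V\le24/n$. Therefore
\[
\sum_{i\ne i^*}\|\mu w_i-\mu'w_i'\|_V\le2\cdot4+24=32 .
\]
Now list $n+1$ pairs $(\omega_k,v_k)$: the pairs $(\mu w_i-\mu'w_i',a_i)$ for $i\ne i^*$, together with $(\mu w_{i^*},a_{i^*})$ and $(-\mu'w_{i^*}',a_{i^*}')$. The difference $g-g'$ consists of the vectors $\omega_{k,r}v_{k,r}$, each placed at its user's turn in round $r$. We have
\[
\sum_k\|\omega_k\|_V\le36,\qquad\sum_k\omega_{k,r}=0\quad\text{for all }r.
\]

\xhdr{Step 2: a common center.} Since $n>2B+1$, some user $o\ne i^*$ has degree at most $B$ in both graphs in all good rounds. Suppose $\omega_{k,r}\ne0$. In a dataset containing $v_k$, its user then has degree below $2B$ in round $r$. One of the $3B$ references is adjacent to neither this user nor $o$. So for $q<r$ we have $\|(v_k-a_o)^{\le q}\|_\T\le2\tau$ and $|v_k^{\le q}|_2\le\bar c$. Allowing for one more entry, and using $c\le\bar c$ and $2\sqrt L\,\bar c\le\tau$, we get
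\begin{equation}\label{eq:center}
\|(v_k-a_o)^{\le q}\|_\T\le3\tau,\qquad|v_k^{\le q}|_2\le2\bar c\qquad\text{for all }q\le r .
\end{equation}

\xhdr{Step 3: summing over intervals.} Dyadic intervals of length at least $n$ correspond to dyadic intervals of rounds. The sequence of round totals of $g-g'$ is $\sum_k\omega_kv_k=\sum_k\omega_k(v_k-a_o)$. By \eqref{eq:abel} and \eqref{eq:center}, its $\T$-norm is at most $36\cdot3\tau$.

Shorter intervals lie within a round and have fewer than $L$ lengths. Each length contributes at most
\[
\sum_r\Big(\sum_k|\omega_{k,r}|\,\|v_{k,r}\|_*\Big)^2\le\Big(\sum_k|\omega_kv_k|_2\Big)^2\le(36\cdot2\bar c)^2
\]
to $\|g-g'\|_\T^2$. Hence $\|g-g'\|_\T\le108\tau+72\sqrt L\,\bar c\le144\tau$.
\end{proof}

\subsection{Convergence}

The \emph{ideal run} uses the same samples and randomness, but takes $g_t=a_{i,r}$ and skips the test. Its samples, listed in order of use, are i.i.d.\ and independent of the visiting orders.

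\begin{lemma}\label{lem:noconflict}
The ideal run creates a conflict with probability at most $1/N$.
\end{lemma}
\begin{proof}
Condition on the orders. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning and \eqref{eq:oracle} give $\E\exp(|a_i|_2^2/c^2)\le\exp(2mG^2/c^2)$. So $|a_i|_2>\bar c$ has probability at most $e^{-3L}$.

Now fix users $i\ne j$. The sequence $(g_t)$ depends only on the samples in order of use and the randomness of the optimizer. It is therefore independent of the orders. Condition on $(g_t)$ and, in each round, on the unordered pair of turns of $i$ and $j$. Then $a_{i,r}-a_{j,r}=\varepsilon_rv_r$, with fixed $v_r$ and independent uniform signs.

For fixed $q$, the variable $Y=\|(a_i-a_j)^{\le q}\|_\T$ satisfies $\E Y^2\le\kappa^2L|v|_2^2$. Flipping $\varepsilon_r$ changes it by at most $2\sqrt L\|v_r\|_*$. McDiarmid's inequality gives
\[
\mathbb P\big(Y>(\kappa+\sqrt{6L})\sqrt L\,|v|_2\big)\le e^{-3L}.
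\]
If none of these events occurs, then $|v|_2\le2\bar c$ and $Y\le\tau$, so there is no conflict. There are at most $n+n^2m\le2N^2$ events, and $e^{-3L}\le(2N)^{-3}$.
\end{proof}

Without a conflict, the actual run equals the ideal run and the test passes. The expected risks of the two runs thus differ by at most $3GR/N$. Apply Corollary~\ref{cor:risk} and \eqref{eq:params} with $\Gamma=O(\kappa L^{3/2}(G\sqrt m+c))$. \qed

\section{Proof of Theorem~\ref{thm:sym}}

Let $q=\lceil18\ln(2N)\rceil$. Merge disjoint groups of $q$ users into single users, whose $r$-th sample is the tuple of their members' $r$-th samples. Replacing one user changes at most one merged user.

At a point $x$, such a tuple returns vectors $v_1,\dots,v_q$. Call $v_i$ \emph{central} if more than $q/2$ of the vectors lie within $2G$ of it. Let $g$ be the average of the central vectors, clipped at $4G$. Let $g=0$ if there are none.

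First suppose the noise has the symmetric law. Let $\mathcal E$ be the event that more than $q/2$ of the vectors lie within $G$ of $\nabla F(x)$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-q/18}\le1/N$. On $\mathcal E$ a central vector exists, and every central vector lies within $3G$ of $\nabla F(x)$. So clipping is inactive. Reflecting all the vectors through $\nabla F(x)$ preserves their law, the event $\mathcal E$ and the central indices. Hence $\E[(g-\nabla F(x))\mathbf 1_{\mathcal E}]=0$, and the bias is at most $5G/N$.

The true law of the tuple is within total variation $q\gamma$ of this one, which adds at most $8Gq\gamma$ to the bias. Apply Theorem~\ref{thm:user} to the $\Theta(n/q)$ merged users, with $4G$ in place of both $G$ and $c$. \qed

\section{Proof of Theorem~\ref{thm:nc}}

Split the users into $K$ groups of $n_0\ge4B$, where $n_0$ is a power of two. Redefine $N=n_0m$ and $L=1+\log_2N$, and put $\sigma=\alpha/(2N+1)$ and $p_1=0$. Group $k$ runs the algorithm of Section~\ref{sec:user} with $\X$ the unit Euclidean ball, $\psi=\|x\|_2^2/2$, $R=1$ and $c=G$. The move is changed to
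\[
y_t=y_{t-1}+e_tz_t,\qquad x_t=p_k+\sigma y_t,
\]
where the $e_t$ are independent standard exponentials. Set $p_{k+1}=x_N$ if the test passes, and $p_{k+1}=p_k$ otherwise. Output $p_k$ for a uniform $k\in\{1,\dots,K\}$.

The privacy proof and Lemma~\ref{lem:noconflict} do not use the formula for $x_t$, so they hold conditionally on $(e_t)$. The groups are disjoint, so the whole algorithm is $(\epsilon,\delta)$-DP.

Consider the ideal run of one group. Repeat the proof of Theorem~\ref{thm:regret}, conditionally on the samples and $(e_t)$, with
\[
\varphi(y,u)=\mathbf 1\Big\{\|y\|_2\le1+\sum_te_t\Big\}\exp\Big((1-1/N)\sum_l\|u_l\|_2/\theta\Big).
\]
The bounds on the $u$-integrals are unchanged, because Lemma~\ref{lem:energy} is uniform over $\X$. Also $\E\ln(1+\sum_te_t)\le\ln(N+1)$. This gives
\[
\E\Big[\sum_t\ip{g_t}{z_t}+(1-1/N)\Big\|U-\sum_tg_t\Big\|_2\Big]\le Q .
\]
By Lemma~\ref{lem:energy}(b) and Jensen's inequality, each initial $u_l$ has $\E\|u_l\|_2\le A/(2L)+\theta d$. Thus $\E\|U\|_2\le Q$.

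For a standard exponential $e$ and a Lipschitz function $\ell$, integration by parts gives $\E[\ell(e)-\ell(0)]=\E\ell'(e)$. Hence $\E[F(x_t)-F(x_{t-1})]=\sigma\E\ip{g_t}{z_t}$. Moreover $\E\|\sum_t(g_t-\nabla F(x_t))\|_2\le G\sqrt N$. Combining these facts,
\[
\E\Big\|\sum_t\nabla F(x_t)\Big\|_2\le\frac{\E[F(x_0)-F(x_N)]}\sigma+2Q+G+G\sqrt N .
\]
We have $F(x_0)\le F(p_k)+G\sigma$. The actual and ideal endpoints differ with conditional probability at most $1/N$, and by at most $2\sigma(1+\sum_te_t)$. So $\E|F(p_{k+1})-F(x_N)|\le4G\sigma$. By Chebyshev's inequality, $\sum_te_t\le2N$ with probability at least $1-1/N$, and then all $x_t$ lie within $\alpha$ of $p_k$. Dividing by $N$,
\[
\E\|\nabla F(p_k)\|_{[\alpha]}\le\frac{\E[F(p_k)-F(p_{k+1})]}{\sigma N}+O\Big(\frac QN+\frac G{\sqrt N}\Big).
\]
Averaged over $k$, the first term is at most $3D_F/(\alpha K)$. Take $K=1+\lceil6D_F/(\alpha\beta)\rceil$. By \eqref{eq:params}, the second term is $\tilde O\big(G/\sqrt{n_0m}+G\sqrt d/(n_0\sqrt m\,\epsilon)\big)$. The smallest admissible $n_0$ that makes it at most $\beta/2$ gives the stated bound on $n=Kn_0$. \qed

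\end{document}
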